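# The number of segments needed for separable convex optimization with Gaussian constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [8], the $4n\Delta$ segments per variable required by the algorithm of [9] were replaced by eight, and on random dense problems the shrinking box never had to be corrected. We determine how far this observation extends in a Gaussian model. There are $m$ Gaussian equality constraints on $n$ unbounded variables, with $m/n$ bounded away from 0 and 1. The costs are smooth, have curvature bounded above and below, and have slopes of order one at the feasible point that generates the right-hand side. The grid is fine, though not exponentially so, and is fixed in advance. We prove that the largest error of the linearized solution is $\Theta(\sqrt{\log n})$ grid steps, with the exact constant. Thus $\Theta(\sqrt{\log n})$ segments are necessary and sufficient to keep the optimum in the next box, and any fixed number of segments loses it in a positive fraction of the coordinates. Without the bounds on the curvature, the error can be of order $n$ grid steps.

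## 0. Introduction

Our subject is the separable convex program

$$\min\left\{\sum_{j=1}^n f_j(x_j)\ \Big|\ Ax=b\right\},$$

where $A$ is an $m\times n$ matrix. A method of successive approximations interpolates each $f_j$ on a grid and solves the resulting linear program. It then places a finer grid in a smaller box around the solution. The number of segments that this box needs is governed by *proximity*: the distance, in grid steps, between the linearized solution and the true one.

Hochbaum and Shanthikumar [9] bound this distance by $O(n\Delta)$ for an integer matrix with subdeterminants at most $\Delta$. For dense matrices, $\Delta$ is typically exponential. Hochbaum and Seshadri [8] use only eight segments, shrink the box by a factor of four, and move it by a Lagrangian correction when the solution touches its side. On their random dense problems, with up to 198 variables, the correction was never needed. This suggests that a constant number of segments might suffice on average.

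We show that it does not. Under assumptions (A1)–(A3) of section 1, which describe a Gaussian version of their experiment with unbounded variables, the distance is $\Theta(\sqrt{\log n})$ with probability tending to one. This holds for every admissible objective. For quadratic costs of equal curvature, the distance is

$$(1+o(1))\sqrt{\frac{m(n-m)}{6n^2}\,\ln n}\quad\text{grid steps}.$$

We also find the limiting distribution of the errors, which indicates why small experiments do not reveal the growth. With equal curvatures and $m=n/2$, an eight segment box loses about one variable in $10^8$.

The earlier error analyses of separable programming that we know, such as [7, 11, 14], are deterministic. For costs of bounded curvature, an elementary deterministic argument, recalled below, gives $O(\sqrt n)$ grid steps. Celaya and Henk [3] study proximity for random matrices, but between an integer program and its relaxation. We know of no earlier average-case lower bound for piecewise linear approximation.

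The usual tool for convex programs with Gaussian data is Gordon's comparison inequality [6, 15]. It controls optimal values and averages over the coordinates, whereas we need the largest coordinate. We use instead the conic kinematic formula, whose use for random convex programs we take from [1]. We combine it with a conditioning argument of Kac–Rice type [2] and a leave-one-out calculation in the style of [5].

Section 1 fixes the model and states the theorem. Section 2 compares a random subspace with a circular cone. Section 3 uses this comparison to analyze the Lagrangian point of [8]. In section 4, we find the distribution of the constraint matrix given the linear programming solution, and in section 5 we prove the theorem. Section 6 derives the bounds on the number of segments, and section 7 lists what remains open.

## 1. Review of the piecewise linear approximation, and the main result

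For $s>0$, let $f_j^s$ be the piecewise linear function that agrees with $f_j$ at the integer multiples of $s$. Put $F(x)=\sum f_j(x_j)$ and $F^s(x)=\sum f_j^s(x_j)$. We compare the problems

$$\text{(RP)}\quad \min\{F(x)\mid Ax=b\},\qquad\qquad \text{(LP-}s)\quad \min\{F^s(x)\mid Ax=b\}.$$

Let $x^*$ and $x^s$ be optimal solutions, and let

$$\xi=(x^s-x^*)/s$$

be the error in grid steps. An algorithm solves (LP-$s$) inside a box. If its solution does not touch the sides of the box, then by convexity it solves (LP-$s$) itself.

Fix constants $0<q<1/2$ and $Q\ge1$. The data $m,s,x^0,f_j$ may depend on $n$, but not on $A$. We assume the following.

- **(A1)** The entries of $A$ are independent standard normal variables, $qn\le m\le(1-q)n$, and $b=Ax^0$.
- **(A2)** Each $f_j$ is in $C^3(\mathbb R)$, with $q\le f_j''\le Q$ and $|f_j'''|\le Q$. Also, $|f_j'(x_j^0)|\le Q$ and $\sum_j f_j'(x^0_j)^2\ge qn$.
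- **(A3)** $\ln(1/s)=o(n)$ and $s\sqrt n\to0$. If all $f_j$ are quadratic, the second condition may be weakened to $s\to0$.

As in [8], the right-hand side is generated from a feasible point $x^0$. The last condition in (A2) says that $x^0$ is not already close to minimizing $F$.

Throughout, $c$ and $C$ denote positive constants depending only on $q$ and $Q$, and $\|\cdot\|$ is the Euclidean or operator norm. Given curvatures $h_1,\dots,h_n\in[q,Q]$, define $r>0$, $\lambda_j$ and $\sigma_j>0$ by

$$\lambda_j=\frac r{r+h_j},\qquad \sum_{j=1}^n\lambda_j=m,\qquad \sigma_j^2=\frac{\lambda_j^2}{12}\cdot\frac{\sum_i(1-\lambda_i)^2}{\sum_i\lambda_i(1-\lambda_i)}.\tag{1.1}$$

Each of $r,\lambda_j,1-\lambda_j,\sigma_j$ lies in $[c,C]$. For equal curvatures, $\lambda_j=m/n$ and $\sigma_j^2=m(n-m)/(12n^2)$.

**THEOREM 1.2**

Assume (A1)–(A3), and take $h_j=f_j''(x_j^*)$. With probability tending to one, $x^s$ is unique. Moreover, the following limits hold in probability as $n\to\infty$.

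(a) The largest normalized error satisfies

$$\frac1{\sqrt{2\ln n}}\max_j\frac{|\xi_j|}{\sigma_j}\to1.$$

(b) For each fixed $t>0$,

$$\frac1n\#\{j:|\xi_j|>t\}-\frac1n\sum_j\Pr\nolimits_{Z,U}\big(|\sigma_jZ+(1-\lambda_j)U|>t\big)\to0,$$

where $Z$ is standard normal and $U$ is independent of $Z$ and uniform on $[-\frac12,\frac12]$.

We now introduce the notation for the proof, assuming $s\le1$. The subspace $L=\ker A$ is uniformly distributed, of dimension $d=n-m$. Let $w$ be an optimal dual vector of (LP-$s$), and put $u=x^s-x^0$ and $p=A^{\mathrm T}w$. The optimality conditions are

$$u\in L,\qquad p\in L^\perp,\qquad (u_j,p_j)\in\Gamma_j:=\{(t,v):v\in\partial f_j^s(x_j^0+t)\}.$$

We call $(u,p)$ an *optimal pair*. Each $\Gamma_j$ is an increasing staircase. Its horizontal pieces correspond to segments, and its vertical pieces to grid points.

As in [8], let $\bar x$ minimize the Lagrangian, so that $\nabla F(\bar x)=p$. We call

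$$e=(x^s-\bar x)/s$$

the *Lagrangian residual*. The slope of a segment is the value of $f_j'$ at a point of that segment. Hence $|e_j|\le1$, which is lemma 3.3 of [8].

By the mean value theorem, $p-\nabla F(x^*)=s\bar H(\xi-e)$, where $\bar H$ is diagonal and $\bar H_{jj}$ is a value of $f_j''$ between $\bar x_j$ and $x_j^*$. Therefore

$$\xi\in L,\qquad \bar H(\xi-e)\in L^\perp.\tag{1.3}$$

So $\xi$ is a weighted projection of $e$ onto $L$. This gives the deterministic bound $\|\xi\|\le\sqrt{Qn/q}$. The difficulty in going further is that $e$ depends on $L$ through the linear program.

## 2. The comparison of a random subspace with a circular cone

Let $\Phi:\mathbb R^n\to\mathbb R$ be convex with bounded level sets, and let $K$ be a closed convex cone with dual cone $K^*$. An *optimal pair for $K$* is a pair $(u,p)$ with

$$p\in\partial\Phi(u),\qquad u\in K,\qquad p\in K^*,\qquad u\cdot p=0.$$

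These are the optimality conditions for minimizing $\Phi$ on $K$. The optimal pairs form a nonempty compact set.

We use two facts from integral geometry (see [1] and [13, section 6.5]). First, a cone $K$ has intrinsic volumes $v_0(K),\dots,v_n(K)\ge0$ with sum 1, and a subspace of dimension $k$ has $v_k=1$. If $O$ is a uniformly random orthogonal matrix and the closed convex cone $K'$ is not a subspace, the kinematic formula states that

$$\Pr(OK\cap K'\ne\{0\})=2\sum_{i\text{ odd}}\ \sum_{k=i}^nv_k(K)\,v_{n+i-k}(K').\tag{2.1}$$

Second, a circular cone of half-angle $\varphi$ has

$$v_k=\frac12\binom{(n-2)/2}{(k-1)/2}\sin^{k-1}\varphi\,\cos^{n-k-1}\varphi,\qquad 1\le k\le n-1.$$

Choose $\sin^2\varphi=(d-1)/(n-2)$. Stirling's formula then gives $v_d\ge c/\sqrt n$. For a standard normal vector $z\in\mathbb R^n$, let

$$K_z=\{u: z\cdot u\ge\|z\|\,\|u\|\cos\varphi\}.$$

**LEMMA 2.2**

For every closed set $E\subseteq\mathbb R^{2n}$,

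$$\Pr(\text{all optimal pairs for }L\text{ lie in }E)\le C\sqrt n\,\Pr(\text{some optimal pair for }K_z\text{ lies in }E).$$

*Proof*

Let $L_k$ be a uniformly random subspace of dimension $k$. Suppose that $t<\Phi(0)$ and that $\{\Phi\le t\}$ is nonempty. This set is compact and omits the origin, so it generates a closed, pointed, nonzero cone $K'$. We have $\min_K\Phi\le t$ exactly when $K\cap K'\ne\{0\}$. Applying (2.1) to $K_z$ and to each $L_k$ gives

$$\Pr\big(\min_{K_z}\Phi\le t\big)=\sum_kv_k\Pr\big(\min_{L_k}\Phi\le t\big).$$

For all other $t$ this equality is trivial. Hence

$$\mathbb E\min_{K_z}\Phi=\sum_kv_k\,\mathbb E\min_{L_k}\Phi.\tag{2.3}$$

Suppose first that $\Phi$ is smooth and strongly convex, with minimizer $u(K)$ on $K$. Let $\psi$ be smooth with compact support. For small $\varepsilon$, the function $\Phi+\varepsilon\psi$ is convex and satisfies (2.3). The derivative of $\min_K(\Phi+\varepsilon\psi)$ at $\varepsilon=0$ is $\psi(u(K))$, and the difference quotients are bounded by $\max|\psi|$. Thus

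$$\mathbb E\,\psi(u(K_z))=\sum_kv_k\,\mathbb E\,\psi(u(L_k)).$$

So the law of $u(K_z)$ is a mixture in which the law of $u(L)$ has weight $v_d$. Since $p=\nabla\Phi(u)$, the lemma holds in this case with the factor $1/v_d$.

In general, convolve $\Phi$ with a symmetric mollifier of radius $\eta$, and add $\eta\|u\|^2$. The resulting functions are at least $\Phi$ and converge to it locally uniformly as $\eta\to0$. For each cone, their optimal pairs stay bounded, and every limit point is an optimal pair for $\Phi$.

Apply the smooth case to the closed $\varepsilon$-neighborhood of $E$, and let $\eta\to0$. By Fatou's lemma, the desired inequality holds with this neighborhood on the right-hand side. Finally let $\varepsilon\to0$, using the compactness of the set of optimal pairs. □

The cone problem is nearly explicit. The dual of $K_z$ has the same axis and half-angle $\pi/2-\varphi$. If $u\in K_z$ and $p\in K_z^*$ are nonzero and orthogonal, Bessel's inequality forces

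$$z=a_1u+a_2p,\qquad a_1=\frac{\|z\|\cos\varphi}{\|u\|},\qquad a_2=\frac{\|z\|\sin\varphi}{\|p\|}.\tag{2.4}$$

For separable $\Phi$, the coordinates are therefore coupled only through two scalars.

## 3. The Lagrangian residual

**LEMMA 3.1**

With probability tending to one, (LP-$s$) has a unique optimal pair, and

$$c\sqrt n\le\|u\|,\|p\|\le C\sqrt n.\tag{3.2}$$

Moreover, the pair is *nondegenerate*: there is a set $B$ of $m$ indices, with $A_B$ nonsingular, such that $(u_j,p_j)$ is interior to a horizontal piece of $\Gamma_j$ for $j\in B$, and to a vertical piece for $j\notin B$.

*Proof*

For any optimal pair, $p_j=f_j'(x_j^0)+\tilde h_j(u_j-se_j)$ with $\tilde h_j\in[q,Q]$. Since $u\cdot p=0$, we get $q\|u\|^2\le2Q\sqrt n\,\|u\|$. Both upper bounds follow.

Let $\hat x$ be the unconstrained minimizer of $F$, and let $P_L$ denote orthogonal projection onto $L$. Since $p=\nabla F(\bar x)\in L^\perp$ and $u\in L$,

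$$\|P_L\nabla F(x^0)\|\le Q(\|u\|+s\sqrt n),\qquad \|P_{L^\perp}(x^0-\hat x)\|\le\|p\|/q+s\sqrt n.$$

By (A2), the deterministic vectors $\nabla F(x^0)$ and $x^0-\hat x$ have norm at least $c\sqrt n$. With probability tending to one, these projections retain a constant fraction of their norms. Since $s\to0$, the lower bounds follow.

Almost surely, any $m$ columns of $A$ are independent. The projection of $L$ onto $d+1$ given coordinates is almost surely injective, and its image misses any given nonzero vector. There are countably many grid points. So, almost surely, no nonzero $u\in L$ puts more than $d$ coordinates of $x^0+u$ on the grid. Likewise, no nonzero $p\in L^\perp$ has more than $m$ coordinates equal to slopes of segments.

Every point of $\Gamma_j$ has at least one of these two properties. The two counts are therefore exactly $d$ and $m$, on complementary sets of indices. This is nondegeneracy. By complementary slackness, any other optimal pair has the same $u_j$ for $j\notin B$ and the same $p_j$ for $j\in B$. Since $A_B$ is nonsingular, it is the same pair. □

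Until the last step of section 5, we evaluate the curvatures at the linearized solution, so that $h_j=f_j''(x_j^0+u_j)$. Both $h_j$ and $e_j$ are continuous functions of $(u_j,p_j)\in\Gamma_j$.

Let $\mathcal F$ be the set of 1-Lipschitz functions $\psi$ on $[q,Q]\times[-1,1]$ such that $\int_{-1/2}^{1/2}\psi(h,t)\,dt=0$ for every $h$. With $\mathbf 1$ the vector of ones, put

$$\mathcal D=\sup_{\psi\in\mathcal F}\ \max_{y\in\{\mathbf 1,u,p\}}\ \frac1n\Big|\sum_jy_j\,\psi(h_j,e_j)\Big|.$$

**LEMMA 3.3**

With probability tending to one, $\|u\|_\infty+\|p\|_\infty\le C\sqrt{\ln n}$. Also, $\mathcal D\to0$ in probability.

*Proof*

The class $\mathcal F$ is compact in the uniform norm, and $\sum|y_j|\le Cn$ by (3.2). So it suffices to treat one $\psi$ and one choice of $y$.

Fix $\varepsilon>0$. Let $E$ be the closed set of pairs in $\prod\Gamma_j$ that satisfy (3.2) and at least one of

$$\|u\|_\infty+\|p\|_\infty\ge C_1\sqrt{\ln n},\qquad \Big|\sum_jy_j\psi(h_j,e_j)\Big|\ge\varepsilon n.$$

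We apply lemma 2.2 to $\Phi(u)=F^s(x^0+u)$. In view of lemma 3.1, it is enough to show that $K_z$ has an optimal pair in $E$ with probability $O(1/n)$.

Outside an event of that probability, $n/2\le\|z\|^2\le2n$ and $\|z\|_\infty\le2\sqrt{\ln n}$. An optimal pair in $E$ then satisfies (2.4) with $a=(a_1,a_2)\in[c,C]^2$.

For given $a$, the equation $a_1u_j+a_2p_j=z_j$ determines a unique point of $\Gamma_j$. The staircase is increasing and passes within distance $C$ of the origin. Hence this point is a $C$-Lipschitz function of $z_j$, and

$$|u_j|+|p_j|\le C(1+|z_j|).\tag{3.4}$$

This excludes the first alternative when $C_1$ is large.

For the second alternative, first hold $a$ fixed. The terms $y_j\psi(h_j,e_j)$ are independent, and uniformly subgaussian by (3.4). We claim that each has mean $O(s)$.

Each piece of $\Gamma_j$ corresponds to an interval of values of $z_j$, of length between $cs$ and $Cs$. The slope of a segment differs by $O(s^2)$ from the value of $f_j'$ at its midpoint. Thus:

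- On a horizontal piece, $\bar x_j$ stays within $O(s^2)$ of the midpoint, while $x^0_j+u_j$ crosses the segment linearly in $z_j$.
- On a vertical piece, $x_j^0+u_j$ stays at a grid point, while $\bar x_j$ moves between the two adjacent midpoints, linearly in $z_j$ up to $O(s^2)$.

In both cases $e_j$ is, up to $O(s)$, an affine function of $z_j$ with range $[-\frac12,\frac12]$. Also, $h_j$ changes by $O(s)$ on the piece. So the average of $\psi(h_j,e_j)$ over the piece is $O(s)$. The product of $y_j$ and the normal density changes on the piece by $O\big(s(1+|z_j|)^2e^{-z_j^2/4}\big)$. Summing over the pieces proves the claim.

By Hoeffding's inequality for subgaussian variables, the absolute value of the sum exceeds $\varepsilon n/2$ with probability at most $2e^{-c\varepsilon^2n}$, for large $n$.

Now let $a$ vary, and let $(u'_j,p'_j)$ correspond to $a'$. Then

$$a_1'(u_j'-u_j)+a_2'(p_j'-p_j)=(a_1-a_1')u_j+(a_2-a_2')p_j.$$

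The two terms on the left have the same sign, so each is at most $C(1+|z_j|)\|a-a'\|$ in absolute value. Since $\|z\|^2\le2n$, the sum $\sum y_j\psi(h_j,e_j)$ is $(Cn/s)$-Lipschitz in $a$. A net of $O((\varepsilon s)^{-2})=e^{o(n)}$ values of $a$ therefore suffices, and the union bound completes the proof. □

## 4. A description of the constraint matrix given the solution

Condition on a nondegenerate optimal pair $(u,p)$ with $u,p\ne0$. This fixes $B$, $h$ and $e$. Let $N$ be the complement of $B$, and let $P=I-uu^{\mathrm T}/\|u\|^2$. For an $(m-1)\times n$ matrix $G$, put

$$D(G)=\det\begin{pmatrix}p_B^{\mathrm T}\\ (GP)_B\end{pmatrix}.$$

Let $\mathbb P_0$ be the standard Gaussian law of $G$, and let $\mathbb P_1$ be the law with density $D^2/\mathbb E_0D^2$ relative to $\mathbb P_0$.

**LEMMA 4.1**

The conditional law of $L$ is that of $\{x: p\cdot x=0,\ GPx=0\}$ under $\mathbb P_1$.

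*Proof*

Fix the pieces of the staircases that contain the pair. There are countably many choices, and each fixes $u_N\neq0$ and $p_B\neq0$. The matrices that produce a given choice form an open set. On this set, the map $\Psi:A\mapsto(u_B,w,p_N)$ is smooth and takes values in the affine hyperplane $u\cdot p=0$. Its fibers are the affine spaces

$$\{A: Au=0,\ A^{\mathrm T}w=p\},$$

with the matrices having $\det A_B=0$ removed.

Differentiating these equations gives $M\circ d\Psi=R$, where

$$M(\dot u_B,\dot w,\dot p_N)=(A_B\dot u_B,\ A^{\mathrm T}\dot w-\dot p),\qquad R(\dot A)=-(\dot Au,\ \dot A^{\mathrm T}w),$$

and $\dot p_B=0$. The map $R$ is constant on a fiber, and its range is $\nu^\perp$ for $\nu=(w,-u)$. We have $|\det M|=(\det A_B)^2$ and $M^{\mathrm T}\nu=(p_B,0,u_N)$. Thus $\Psi$ is a submersion into the hyperplane, with normal Jacobian

$$\operatorname{NJ}(\Psi)=\operatorname{NJ}(R)\,\frac{\|M^{\mathrm T}\nu\|}{\|\nu\|\,(\det A_B)^2}.$$

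Only the determinant varies along a fiber. By the coarea formula, the conditional density of $A$ on the fiber is proportional to $(\det A_B)^2\exp(-\|A\|_F^2/2)$.

Rotate the rows so that $w$ points along the first axis. The first row is then $p^{\mathrm T}/\|w\|$. The other rows are constrained only to be orthogonal to $u$, so before weighting they are distributed as $GP$. The weight is proportional to $D(G)^2$. The resulting law of $L$ does not depend on $w$. □

We need one bound on this weight for arbitrary events, and a sharper one for a single column.

**LEMMA 4.2**

(i) For every event $\mathcal E$, we have $\mathbb P_1(\mathcal E)\le n\sqrt{\mathbb P_0(\mathcal E)}$.

(ii) Let $Z_j$ be the inner product of the column $g_j$ of $G$ with a unit vector that depends only on the other columns. Then $\mathbb P_1(|Z_j|>t)\le Cte^{-t^2/2}$ for $t\ge1$.

*Proof*

Complete $p_B/\|p_B\|$ to an orthonormal basis of $\mathbb R^B$. In this basis, $D(G)=\pm\|p_B\|\det(GY)$ for a fixed $n\times(m-1)$ matrix $Y$. It has full rank, because $D$ is not identically zero.

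Under $\mathbb P_0$, $D^2$ is therefore a constant times a product of independent variables $\chi_1^2,\dots,\chi^2_{m-1}$. Hence

$$\frac{\mathbb E_0D^4}{(\mathbb E_0D^2)^2}=\prod_{i=1}^{m-1}\frac{i+2}i\le n^2.$$

The Cauchy–Schwarz inequality gives (i).

The column $g_j$ enters $GY$ through a term of rank one, so $D$ is affine in $g_j$. Given the other columns, the density of $g_j$ relative to the normal law has the form

$$\frac{(\alpha+\beta\,\omega\cdot g_j)^2}{\alpha^2+\beta^2}\le1+(\omega\cdot g_j)^2,\qquad\|\omega\|=1.$$

Under the normal law, the conditional mean of $(\omega\cdot g_j)^2$ given $Z_j$ is at most $1+Z_j^2$. So the probability in (ii) is at most $\mathbb E[(2+Z^2);|Z|>t]\le Cte^{-t^2/2}$. □

## 5. A proof of the proximity theorem

We use three standard inequalities.

- **(I1)** For $k\le l$, the singular values of a standard Gaussian $k\times l$ matrix lie within $\sqrt k+t$ of $\sqrt l$, except with probability $2e^{-t^2/2}$ [4].
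- **(I2)** If the coordinates of $\zeta$ are independent standard normal variables, or independent uniform signs, then [12]
$$\Pr(|\zeta^{\mathrm T}M\zeta-\operatorname{tr}M|>t)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$
- **(I3)** A function on $SO(n)$ that is $\Lambda$-Lipschitz in the Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2/\Lambda^2}$ [10, chapter 5].

Choose $\varepsilon_n\to0$ so slowly that $\mathcal D\le\varepsilon_n$ with probability tending to one. Fix a pair $(u,p)$ with this property and the other properties in lemmas 3.1 and 3.3. All estimates below are uniform over such pairs.

Call a vector *flat* if $\|v\|\le C\sqrt n$ and $\|v\|_\infty\le C\sqrt{\ln n}$. The vectors $u,p,e$ are flat. Call an event *very likely* if its $\mathbb P_0$-probability is $1-O(n^{-10})$. By lemma 4.2(i), its $\mathbb P_1$-probability then tends to one.

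Put

$$H=\operatorname{diag}(h),\qquad S=GH^{-1}G^{\mathrm T},\qquad \Pi=I-H^{-1}G^{\mathrm T}S^{-1}G.$$

Thus $\Pi$ is the orthogonal projection onto $\ker G$ for the inner product $\langle v,v'\rangle=v\cdot Hv'$.

**LEMMA 5.1**

Let $v,v'$ be fixed flat vectors. Very likely,

$$v\cdot\Pi v'=\sum_j(1-\lambda_j)v_jv'_j+o(n),\qquad \|\Pi v\|_\infty\le C\sqrt{\ln n}.\tag{5.2}$$

Also, there are variables $Z_j$ as in lemma 4.2(ii) such that very likely, uniformly in $j$,

$$(\Pi e)_j=(1-\lambda_j)e_j+\sigma_jZ_j+o(1)(1+|Z_j|).\tag{5.3}$$

*Proof*

Let $S_j=S-g_jg_j^{\mathrm T}/h_j$ and $\kappa_j=g_j^{\mathrm T}S_j^{-1}g_j$. All estimates in this proof hold very likely.

By (I1), $\|G\|\le C\sqrt n$, and the eigenvalues of $S$ and of every $S_j$ lie in $[cn,Cn]$. The column $g_j$ is independent of $S_j$. So (I2) and the interlacing of eigenvalues give

$$g_j^{\mathrm T}S_j^{-k}g_j=(1+o(1))\operatorname{tr}S^{-k},\qquad k=1,2.$$

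By the Sherman–Morrison formula,

$$S^{-1}g_j=\frac{h_j}{h_j+\kappa_j}S_j^{-1}g_j,\qquad \Pi_{jj}=\frac{h_j}{h_j+\kappa_j}.$$

Since $\operatorname{tr}\Pi=n-m+1$, we have $\sum\kappa_j/(h_j+\kappa_j)=m-1$. Comparison with (1.1) yields $\operatorname{tr}S^{-1}=r+o(1)$. Consequently,

$$\kappa_j=r+o(1),\qquad\Pi_{jj}=1-\lambda_j+o(1),\qquad \|S^{-1}g_j\|^2=(1+o(1))(1-\lambda_j)^2\operatorname{tr}S^{-2}.$$

The identities $\operatorname{tr}S^{-1}=\sum\|S^{-1}g_j\|^2/h_j$ and $(1-\lambda_j)/h_j=\lambda_j/r$ now give

$$\operatorname{tr}S^{-2}=(1+o(1))\,\frac{r^2}{\sum_i\lambda_i(1-\lambda_i)}.$$

Multiplying the columns of $G$ by independent signs preserves $\mathbb P_0$ and $S$. It turns $v\cdot\Pi v'$ into a quadratic form in the signs, with operator norm $O(\ln n)$ and trace $\sum v_jv_j'\Pi_{jj}$. The first assertion of (5.2) follows from (I2).

Similarly, $\|S^{-1}Ge\|^2$ becomes a quadratic form with operator norm $O(1/n)$. Since $\mathcal D\to0$, we have $\sum(1-\lambda_i)^2(e_i^2-\frac1{12})=o(n)$. Hence, for every $j$,

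$$\|S^{-1}Ge\|^2=\sum_ie_i^2\|S^{-1}g_i\|^2+o(1)=(r+h_j)^2\sigma_j^2+o(1).\tag{5.4}$$

Finally, let $y=S^{-1}Gv$ and $y^{(j)}=S_j^{-1}\sum_{i\ne j}v_ig_i$. The equations $G\Pi v=0$ and $H(v-\Pi v)=G^{\mathrm T}y$ give

$$y=y^{(j)}+(\Pi v)_jS_j^{-1}g_j,\qquad (\Pi v)_j=\frac{h_jv_j-g_j\cdot y^{(j)}}{h_j+\kappa_j}.$$

The vector $y^{(j)}$ is independent of $g_j$ and has norm at most $C$. The second formula therefore proves the bound on $\|\Pi v\|_\infty$. The first then shows that $\|y-y^{(j)}\|=o(1)$.

Take $v=e$ and $Z_j=-g_j\cdot y^{(j)}/\|y^{(j)}\|$, using any fixed unit vector if $y^{(j)}=0$. The second formula and (5.4) give (5.3). □

*Proof of theorem 1.2*

Uniqueness was shown in lemma 3.1. By lemma 4.1, we may work under $\mathbb P_1$, with $L=\{x:p\cdot x=0,\ GPx=0\}$. We first prove (a) and (b) for $\Pi e$, and then pass to $\xi$.

**Step 1: The largest coordinate of $\Pi e$.** By lemma 4.2(ii) and the union bound, for each $\varepsilon>0$ we have $\max|Z_j|\le(1+\varepsilon)\sqrt{2\ln n}$ with $\mathbb P_1$-probability tending to one. Together with (5.3), this gives the upper bound in (a).

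For the lower bound, write $\Pi=V(V^{\mathrm T}HV)^{-1}V^{\mathrm T}H$, where the columns of $V$ are an orthonormal basis of $\ker G$. This expression is $C$-Lipschitz in $V$. Under $\mathbb P_0$, we may take $V$ to consist of columns of a uniform element of $SO(n)$. Since $\|e\|\le\sqrt n$, (I3) shows that every $C$-Lipschitz function $T$ satisfies

$$\mathbb P_0\big(|T(\Pi e)-\mathbb E_0T(\Pi e)|>t\big)\le2e^{-ct^2}.\tag{5.5}$$

Fix $0<\tau<\sqrt2$, and let $T(v)$ be the Euclidean norm of the vector with coordinates

$$\min\big\{1,\ (|v_j|/\sigma_j-\tau\sqrt{\ln n})_+\big\}.$$

Each $Z_j$ is standard normal under $\mathbb P_0$. So (5.3) gives $\mathbb E_0T(\Pi e)^2\ge n^{1-\tau^2/2-o(1)}$. By (5.5), the variance of $T(\Pi e)$ is bounded, so its mean is at least a positive power of $n$. Applying (5.5) again, very likely $T(\Pi e)>0$. This is the lower bound in (a).

**Step 2: The distribution of the coordinates of $\Pi e$.** Let $\phi$ be bounded and 1-Lipschitz. Apply (5.5) to $T(v)=n^{-1/2}\sum\phi(v_j)$, and compute the mean from (5.3). Very likely,

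$$\frac1n\sum_j\phi((\Pi e)_j)=\frac1n\sum_j\mathbb E_Z\,\phi\big((1-\lambda_j)e_j+\sigma_jZ\big)+o(1).$$

The summand on the right is one $C$-Lipschitz function evaluated at $(h_j,e_j)$. Since $\mathcal D\to0$, we may replace $e_j$ by $U$ and average over $U$, at a cost of $o(1)$. This is (b) for Lipschitz test functions.

**Step 3: The effect of conditioning on $u$ and $p$.** Let $\xi^\circ$ be the projection of $e$ onto $L$ for $\langle\cdot,\cdot\rangle$. Write $\xi^\circ=\tilde\xi+\alpha u$, where $\tilde\xi=P\xi^\circ$. Then $\tilde\xi\in\ker G$ and $u\cdot\tilde\xi=p\cdot\tilde\xi=0$.

The vector $H(\xi^\circ-e)$ lies in $L^\perp$. Hence it equals $G^{\mathrm T}y+Hv$ for some $y$ and some $v=H^{-1}(\beta_1u+\beta_2p)$. Applying $\Pi H^{-1}$ gives

$$\tilde\xi=\Pi(e-\alpha u+v),\qquad \xi^\circ-\Pi e=\alpha(I-\Pi)u+\Pi v.\tag{5.6}$$

We have $\langle v,\tilde\xi\rangle=0$. Since $u\in L$, we also have $\alpha\langle u,\xi^\circ-e\rangle=0$. Substitute (5.6) into these two equations and add them. The mixed terms cancel, leaving

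$$\langle v,\Pi v\rangle+\alpha^2\langle u,(I-\Pi)u\rangle=\alpha\langle u,(I-\Pi)e\rangle-\langle v,\Pi e\rangle.$$

Apply (5.2) to the fixed flat vectors $e,u,p,Hu,H^{-1}u,H^{-1}p$. By (3.2) and $u\cdot p=0$, the left side is at least $cn(\alpha^2+\beta_1^2+\beta_2^2)$. Since $\mathcal D\to0$, the right side is $o(n)(|\alpha|+|\beta_1|+|\beta_2|)$. All three coefficients are therefore $o(1)$. By (5.2) and (5.6), very likely

$$\|\xi^\circ-\Pi e\|_\infty=o(\sqrt{\ln n}),\qquad\|\xi^\circ-\Pi e\|=o(\sqrt n).$$

**Step 4: The variation of the curvature.** For quadratic costs, $\xi=\xi^\circ$ by (1.3). In general, (1.3) gives

$$\langle\xi-\xi^\circ,\xi-\xi^\circ\rangle=(\xi-\xi^\circ)\cdot(H-\bar H)(\xi-e).$$

Here $\|H-\bar H\|\le Qs(1+\|\xi\|_\infty)$ and $\|\xi-e\|\le C\sqrt n$. By (A3), $\|\xi-\xi^\circ\|=o(1)(1+\|\xi\|_\infty)$. Since $\|\xi^\circ\|_\infty=O(\sqrt{\ln n})$, it follows that $\|\xi-\xi^\circ\|=o(\sqrt{\ln n})$.

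Thus the conclusions of steps 1 and 2 hold for $\xi$. The variables $\sigma_jZ+(1-\lambda_j)U$ have uniformly bounded densities, so the Lipschitz test functions can be replaced by the indicator of $\{|x|>t\}$.

Lastly, $\|x^s-x^*\|\le Cs\sqrt n$. By (A2) and (A3), evaluating the curvatures at $x^*$ instead of $x^s$ changes every $h_j$, $\lambda_j$ and $\sigma_j$ by $o(1)$, uniformly in $j$. □

## 6. The number of segments

### 6.1. COSTS WITH BOUNDED CURVATURE

Following the introduction of [8], let the next grid have step $s/4$. Let $X_k$ be the cube centered at $x^s$ whose side is $k$ steps of that grid, so that its half-width is $ks/8$. A solution of (LP-$s/4$) restricted to $X_k$ is *artificially constrained* if it touches a side of $X_k$. Write $\sigma_-=\min\sigma_j$ and $\sigma_+=\max\sigma_j$.

**COROLLARY 6.1**

Assume (A1)–(A3), and fix $\varepsilon>0$. Each of the following holds with probability tending to one.

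(i) For fixed $k$, at least $c_kn$ coordinates of $x^*$ lie outside their intervals in $X_k$, where $c_k>0$ depends only on $k,q,Q$.

(ii) The least $k$ for which $x^*\in X_k$ lies between $(8-\varepsilon)\sigma_-\sqrt{2\ln n}$ and $(8+\varepsilon)\sigma_+\sqrt{2\ln n}$.

(iii) If $k\le(6-\varepsilon)\sigma_-\sqrt{2\ln n}$, every solution of the next linear program is artificially constrained. If $k\ge(10+\varepsilon)\sigma_+\sqrt{2\ln n}$, none is.

*Proof*

Part (i) is theorem 1.2(b) with $t=k/8$, and part (ii) follows from theorem 1.2(a).

For (iii), apply theorem 1.2(a) to both $s$ and $s/4$. By the triangle inequality,

$$\frac34-o(1)\le\max_j\frac{|x_j^s-x_j^{s/4}|}{s\sigma_j\sqrt{2\ln n}}\le\frac54+o(1).$$

So the unique unrestricted solution $x^{s/4}$ is outside $X_k$ in the first case, and interior to it in the second. A restricted solution in the interior would have to equal $x^{s/4}$, which proves the first claim. In the second case, $x^{s/4}$ is the only restricted solution. □

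The intervals produced by step 5 of the Eight Segment routine in [8] lie within distance $s$ of $x^s$, because $|e_j|\le1$. Part (i) therefore applies to them as well.

For equal curvatures and $m=n/2$, the number of segments in (ii) is $(1+o(1))\sqrt{(8/3)\ln n}$. With eight segments, the limiting fraction of lost coordinates is

$$\Pr\big(|Z/\sqrt{48}+U/2|>1\big)\approx1.1\times10^{-8}.$$

At $n=198$, the largest size tested in [8], the expression $\sqrt{(8/3)\ln n}$ is about 3.8. This last figure is only indicative, since the theorem is asymptotic and the test problems differ from our model.

### 6.2. COSTS WITHOUT BOUNDS ON THE CURVATURE

Randomness of the matrix alone does not give a small error. The factor $n$ in the bound of [9] can occur for Gaussian constraints.

**PROPOSITION 6.2**

Assume (A1) with $x^0=(s/2)\mathbf 1$, for any $s>0$. Let

$$F(x)=-x_1+\frac n{2s}\sum_{j>m}(x_j-s/2)^2.$$

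Then $\xi_1/(n-m)$ converges in distribution to $1/(\sqrt{2\pi}\,|Z|)$, where $Z$ is standard normal.

*Proof*

Put $y=x-x^0$, $B=\{1,\dots,m\}$ and $N=\{m+1,\dots,n\}$. The constraints say that $y_B=-A_B^{-1}A_Ny_N$. In particular, $y_1=v\cdot y_N$ for a vector $v$.

The norm of the first row of $A_B^{-1}$ is the reciprocal of the distance from the first column of $A_B$ to the span of the others. That distance is distributed as $|Z|$. Hence $v$ is distributed as $z/|Z|$, where $z$ is an independent standard normal vector in $\mathbb R^{n-m}$.

Both problems now separate in $y_N$. The true solution is $y_j^*=sv_j/n$. The interpolated cost of $y_j$ is constant on $[-s/2,s/2]$ and has slopes $\pm n$ on the adjacent segments. With probability tending to one, $\|v\|_\infty<n$, and then $y_j^s=(s/2)\operatorname{sign}v_j$. Therefore

$$\xi_1=\tfrac12\|v\|_1-\|v\|^2/n.$$

The law of large numbers gives the result. □

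## 7. Concluding remarks

Under (A1)–(A3), the number of segments that keeps the optimum in the next box can be reduced to order $\sqrt{\log n}$, and no further. With a fixed number of segments, the correction mechanism of [8] is needed on almost every sufficiently large instance of this model. Our results do not determine how many extra stages the correction then takes.

Three differences from the experiments in [8] remain. Their matrices have uniform entries, while our proof uses rotational invariance. Their variables have bounds that may be active. Finally, our theorem concerns a fine grid fixed in advance. It covers neither the first, coarse stages nor a grid whose offsets are chosen from earlier solutions. We expect the order $\sqrt{\log n}$ to persist in these settings, but have not proved it.

Lemma 2.2 uses neither separability nor piecewise linearity. It transfers every sufficiently improbable event from a problem with one Gaussian vector to the same problem with Gaussian equality constraints, and may be useful for other random convex programs.
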